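\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Stochastic Methods for Over-parameterized Models with Arbitrary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without constraints, the strong growth condition lowers the cost of an $\eps$-stationary point to $O(\eps^{-2})$ stochastic gradients. With constraints, samples that share a KKT point generally have different multipliers. The gradient variance then does not vanish, and the usual argument fails. We prove that the rate $O(\eps^{-2})$ nevertheless holds on every closed feasible set, under a strong growth condition that allows each sample its own unbiased multiplier. The bound needs no convexity, constraint qualification or curvature bound, and its leading term is optimal. We also study the weaker condition that compares only the KKT residuals of the samples and of their mean. It gives $O(\eps^{-2})$ on manifolds and for regular inequality constraints, and $O(\eps^{-5/2})$ on convex sets when the variance is bounded. On general closed sets, every algorithm needs $\Omega(\eps^{-3})$ gradients under that condition, so unbiasedness cannot be dropped.
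\end{abstract}

\section{Introduction}

Many learning problems take the form
\[
\min_{x\in X} f(x)=\E f_\xi(x),
\]
where $\xi$ is a random data point and $X\subseteq\R^d$ is a known closed set. For $X=\R^d$, over-parameterization is commonly modeled by the strong growth condition $\E\|\nabla f_\xi(x)\|^2\le\rho\|\nabla f(x)\|^2$. Under this condition, stochastic gradient descent has the same $O(\eps^{-2})$ complexity as gradient descent \cite{VBS}.

Yang and Wang \cite{YW} asked what remains of this in the presence of constraints $c(x)=0$. Writing $J$ for the Jacobian of $c$, they assume
\begin{equation}\label{eq:common}
\E\|\nabla f_\xi(x)+J(x)^\top\lambda\|^2\le\tau\|\nabla f(x)+J(x)^\top\lambda\|^2\qquad\text{for all }\lambda .
\end{equation}
They report the complexity $O(\eps^{-4}\log(1/\eps))$ for a trust-region method applied to a quadratic penalty. This is far above the unconstrained rate. Moreover, \eqref{eq:common} forces all sample gradients to coincide at a KKT point. Interpolation should only require that the point be a KKT point of each sample problem, with a multiplier that may depend on the sample. Matrices with a common eigenvector, for example, need not have a common eigenvalue.

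We therefore require only that each admissible $\lambda$ be the mean of admissible sample multipliers $\lambda_\xi$ such that
\begin{equation}\label{eq:own}
\E\|\nabla f_\xi(x)+J(x)^\top\lambda_\xi\|^2\le\rho\|\nabla f(x)+J(x)^\top\lambda\|^2 .
\end{equation}
On a general closed set, normal vectors replace $J^\top\lambda$. Let $L$ be the mean-square smoothness constant, $\Delta$ the initial gap, and $\sigma^2$ the gradient variance at the initial point. The results are the following.
\begin{itemize}
\item Under \eqref{eq:own}, on \emph{every closed set}, a feasible point with KKT residual at most $\eps$ in mean square can be found with
\[
O\Big(\sqrt\rho\,\Big(\frac{L\Delta}{\eps^2}+\frac{\sigma}{\eps}\Big)\Big)
\]
stochastic gradients in expectation (Theorem~\ref{thm:main}). The hidden constant is absolute. The theorem also covers nonconvex nonsmooth regularizers and penalties. Its leading term matches a lower bound for unconstrained problems.

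\item Suppose only that the sample KKT residuals are bounded in mean square by a multiple of the true residual. The same bound then holds on every closed $C^1$ manifold and under rank or sparsity constraints. The exponent remains $2$ for inequality constraints with uniformly independent active gradients. It is at most $5/2$ on every convex set if the variance is bounded (Sections~\ref{sec:eq} and~\ref{sec:res}).

\item On general closed sets, this residual condition gives no speedup. Every algorithm needs $\Omega(\sigma L\Delta\eps^{-3})$ gradients, even for constant $\rho$ (Theorem~\ref{thm:lower}).
\end{itemize}

The difficulty is that noise normal to $X$ at one point can be tangent to $X$ arbitrarily nearby. We do not try to estimate the full gradient accurately. Instead we update a gradient estimate so that any increase of the objective caused by its error is offset by a decrease of that error. This reduces the problem to sampling an infinitesimal descent direction at a single point, where the geometry is always convex.

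\section{Literature review}

Strong growth was used for convex problems in \cite{SL} and for nonconvex problems in \cite{VBS}. Cevher and V\~u \cite{CV} study growth conditions for the linear convergence of proximal methods. Xiao, Balasubramanian and Ghadimi \cite{XBG} bound the variance by the optimality gap or the Frank--Wolfe gap on a compact convex set. For nonconvex objectives they state an $O(\eps^{-3})$ bound for the latter gap. Their conditions, like \eqref{eq:common}, make the variance vanish at solutions.

Without a growth condition, the closest result is due to Xu, Jin and Yang \cite{XJY}. For our problem class and stationarity measure, they obtain $O(\eps^{-3})$ under bounded variance and $O(n+\sqrt n\,\eps^{-2})$ for sums of $n$ functions. Recent methods for equality constraints \cite{CSWX} and Stiefel manifolds \cite{YSY} also have exponent $3$, which is optimal under bounded variance \cite{ACD}.

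In two special cases the exponent $2$ follows by standard arguments. If the variance itself is bounded by a multiple of the squared residual, one can insert that bound in \cite[Theorem 2]{XJY}. On a compact smooth manifold one can use Riemannian stochastic gradients, with constants that depend on the curvature. Neither argument covers nonvanishing variance on a general set, or gives a bound for it that is uniform over manifolds.

We use several known tools. Recursive gradient differences come from SARAH and SPIDER \cite{SARAH,SPIDER}, and their single-loop form from \cite{STORM,TPPN}. Choosing an update to cancel a cross term is classical in adaptive control \cite{Parks}. Geometrically increasing regularization appears in \cite{AZ}. Randomized truncation is taken from \cite{RG} and was applied to proximal points in \cite{ACJ}. Proposition~\ref{prop:convex} uses a leave-one-out argument in the spirit of \cite{SSSS}, and our lower bound follows the chain idea of \cite{CDHS,ACD}.

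\section{Problem Statement and Algorithm}

\subsection{Stochastic Optimization with Arbitrary Constraints}

We consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \phi(x):=f(x)+h(x),\qquad f=\E f_\xi ,
\end{equation}
where $h:\R^d\to\R\cup\{+\infty\}$ is known, proper, lower semicontinuous and bounded below. Let
\[
D(x)=\{s:\ h(y)\ge h(x)+\ip{s}{y-x}+o(\|y-x\|)\}
\]
be the Fr\'echet subdifferential of $h$, with $D(x)=\emptyset$ if $h(x)=\infty$. This set is always closed and convex \cite[Chapter 8]{RW}. If $h$ is the indicator of $X$, it is the Fr\'echet normal cone of $X$. Fix $\eps>0$ and put
\[
r(x)=\dist(0,\nabla f(x)+D(x)),\qquad r_\xi(x)=\dist(0,\nabla f_\xi(x)+D(x)),
\]
and $R(x)=(r(x)^2+\eps^2)^{1/2}$. For a nonlinear program with independent active gradients, $r$ is the KKT residual with exact feasibility and complementarity. We seek $\hat x$ with $\E r(\hat x)^2\le\eps^2$. Euclidean projection onto a closed convex set $C$ is denoted by $\Pi_C$.

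As in \cite{YW,XJY}, cost is measured in evaluations of $\nabla f_\xi$. Computations involving only $h$ use no samples. The method relies on the following local subroutine.

\begin{definition}\label{def:oracle}
Let $V\ge1$. A \emph{$V$-descent oracle} receives a point $x$ with $D(x)\ne\emptyset$ and uses at most one fresh sample gradient in expectation. It returns a random vector $U$, with mean $\bar u$, such that
\begin{equation}\label{eq:oracle}
\sup_{s\in D(x)}\ip{\nabla f(x)+s}{\bar u}\le-r^2+\frac{R^2}{8},\qquad
\|\bar u\|\le2R,\qquad \E\|U\|^2\le VR^2,
\end{equation}
where $r=r(x)$ and $R=R(x)$.
\end{definition}

The unit cost is only a normalization. Suppose a procedure has expected cost at most $b\ge1$ and satisfies \eqref{eq:oracle} with constant $V$. Run it with probability $1/b$ and multiply its output by $b$, and return zero otherwise. This \emph{thinning} gives a $bV$-descent oracle.

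Given a gradient estimate $w_k$, the model at $x_k$ is
\[
m_k(x)=\ip{w_k}{x-x_k}+\frac{1}{2\eta}\|x-x_k\|^2+h(x).
\]
It is the regularized form of a first-order trust-region model in which $h$ is kept exact.

\begin{algorithm}[ht]
\caption{Stochastic Method with Step Feedback}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_0$, constants $L,\Delta,\sigma,\eps>0$, and a $V$-descent oracle.
\STATE Set $\alpha=1/(16V)$, $\beta=1/100$, $\eta=1/(8L\sqrt V)$ and $K=\lceil1600\sqrt V(L\Delta/\eps^2+\sigma/\eps)\rceil$.
\STATE Let $w_0$ be the average of $\lceil\sqrt V\sigma/\eps\rceil$ independent sample gradients at $x_0$.
\FOR{$k=0,\dots,K-1$}
\STATE Find $x_{k+1}$ and $s_{k+1}\in D(x_{k+1})$ such that, with $a_k=(x_{k+1}-x_k)/\eta$,
\begin{equation}\label{eq:step}
m_k(x_{k+1})\le m_k(x_k),\qquad \|w_k+a_k+s_{k+1}\|\le\eps/32 .
\end{equation}
\STATE Draw $U_k$ from the oracle at $x_{k+1}$, and draw an independent sample $\xi_k$.
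\STATE $w_{k+1}=w_k+\nabla f_{\xi_k}(x_{k+1})-\nabla f_{\xi_k}(x_k)+\alpha(a_k-\beta U_k)$.
\ENDFOR
\RETURN $\hat x$ drawn uniformly from $x_1,\dots,x_K$.
\end{algorithmic}
\end{algorithm}

A minimizer of $m_k$ exists and satisfies \eqref{eq:step} by Fermat's rule. For an indicator it is a nearest point of $X$ to $x_k-\eta w_k$. Global minimization is not required: any measurable choice satisfying \eqref{eq:step} is allowed. Every step is accepted.

\subsection{Equality-Constrained Optimization}

Suppose that $D(x)$ is an affine subspace whenever it is nonempty. This covers closed $C^1$ manifolds and all differentiable penalties. It also covers matrices of bounded rank and vectors of bounded support size, whose Fr\'echet normal cones are linear subspaces at every point. In this case we use the single-sample oracle
\begin{equation}\label{eq:affine}
U=-\Pi_{\nabla f_\xi(x)+D(x)}(0).
\end{equation}
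On a manifold this is the negative Riemannian gradient of $f_\xi$.

\subsection{General Constraints}

At a corner of $X$, the mean of \eqref{eq:affine} can be an ascent direction. Even a small error in a direction can matter, because multipliers may be arbitrarily large. Algorithm~\ref{alg:oracle} corrects the direction at geometrically decreasing scales, using fresh samples at each scale. Random truncation gives an unbiased estimate of the limit at finite expected cost.

\begin{algorithm}[ht]
\caption{Multiscale Descent Direction}\label{alg:oracle}
\begin{algorithmic}[1]
\REQUIRE A point $x$ with $D(x)\neq\emptyset$ and a constant $\rho\ge1$.
\STATE Set $B=\lceil64\rho\rceil$, $u_0=0$ and $t_j=8^{-j}$.
\STATE Draw $\ell\in\{0,1,\dots\}$ with $\Pr(\ell=j)=2^{-j-1}$.
\FOR{$j=0,\dots,\ell$}
\STATE Let $\hat g_j$ be the average of $B$ fresh sample gradients at $x$.
\STATE $u_{j+1}=u_j-t_j\,\Pi_{\hat g_j+D(x)}(u_j/t_j)$.
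\ENDFOR
\RETURN $U=2^{\ell+1}(u_{\ell+1}-u_\ell)$.
\end{algorithmic}
\end{algorithm}

\section{Global Convergence Analysis}

We first analyze Algorithm~\ref{alg:main} with an arbitrary descent oracle. We then construct such oracles from growth conditions.

\subsection{Convergence Analysis for the Outer Iteration}

\begin{assumption}\label{as:smooth}
For all $x,y\in\R^d$,
\[
\E\nabla f_\xi(x)=\nabla f(x),\qquad \E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^2\le L^2\|x-y\|^2 .
\]
At the initial point, $\phi(x_0)-\inf\phi\le\Delta$ and $\E\|\nabla f_\xi(x_0)-\nabla f(x_0)\|^2\le\sigma^2$.
\end{assumption}

In particular $\nabla f$ is $L$-Lipschitz. Define
\[
e_k=w_k-\nabla f(x_k),\qquad \Phi_k=\phi(x_k)+\frac{\eta}{2\alpha}\|e_k\|^2 .
\]
Let $\E_k$ denote expectation over $U_k$ and $\xi_k$ given the past, including $x_{k+1}$.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{as:smooth}, Algorithm~\ref{alg:main} satisfies
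\[
\E_k\Phi_{k+1}\le\Phi_k-\frac{\eta\beta}{4}\big(3r(x_{k+1})^2-\eps^2\big).
\]
\end{lemma}

\begin{proof}
Write $a=a_k$, $e=e_k$, $s=s_{k+1}$ and $\bar u=\E_kU_k$, and evaluate $r,R$ at $x_{k+1}$. The first inequality in \eqref{eq:step}, smoothness of $f$ and $L\eta\le1/8$ give
\begin{equation}\label{eq:one}
\frac{\phi(x_{k+1})-\phi(x_k)}{\eta}\le-\ip{e}{a}-\frac7{16}\|a\|^2 .
\end{equation}
Next, $e_{k+1}=e+\alpha(a-\beta U_k)+\zeta$. Given the past, $\zeta$ is centered and independent of $U_k$, and $\E_k\|\zeta\|^2\le L^2\eta^2\|a\|^2=\alpha\|a\|^2/4$. Therefore
\begin{align}
\frac{\E_k\|e_{k+1}\|^2-\|e\|^2}{2\alpha}
&\le\ip{e}{a-\beta\bar u}+\alpha\|a\|^2+\alpha\beta^2VR^2+\frac18\|a\|^2\notag\\
&\le\ip{e}{a}-\beta\ip{e}{\bar u}+\frac3{16}\|a\|^2+\frac{\beta^2}{16}R^2 .\label{eq:two}
\end{align}
The terms $\ip{e}{a}$ in \eqref{eq:one} and \eqref{eq:two} cancel. For the remaining term in $e$, we use \eqref{eq:oracle} and the second inequality in \eqref{eq:step}:
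\begin{align*}
-\ip{e}{\bar u}
&=\ip{\nabla f(x_{k+1})+s}{\bar u}+\ip{\nabla f(x_k)-\nabla f(x_{k+1})-(w_k+s)}{\bar u}\\
&\le-r^2+\frac{R^2}{8}+2R\Big(\frac98\|a\|+\frac{\eps}{32}\Big)\\
&\le-r^2+\frac3{16}R^2+\frac94R\|a\| .
\end{align*}
Add the estimates and use $\frac94\beta R\|a\|-\frac14\|a\|^2\le\frac{81}{16}\beta^2R^2$. Since $82\beta\le1$,
\[
\frac{\E_k\Phi_{k+1}-\Phi_k}{\eta}\le\beta\Big(-r^2+\frac{3+82\beta}{16}R^2\Big)\le\beta\Big(-r^2+\frac{R^2}4\Big).
\]
Substituting $R^2=r^2+\eps^2$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:outer}
Under Assumption~\ref{as:smooth}, Algorithm~\ref{alg:main} with any $V$-descent oracle returns $\hat x$ with $\E r(\hat x)^2\le\eps^2$. Its expected number of sample gradients is at most
\[
\lceil\sqrt V\sigma/\eps\rceil+3K=O\big(1+\sqrt V(L\Delta/\eps^2+\sigma/\eps)\big).
\]
\end{theorem}

\begin{proof}
Since $\eta/(2\alpha)=\sqrt V/L$, the initial batch gives $\E\Phi_0\le\phi(x_0)+\sigma\eps/L$. Also $\Phi_k\ge\inf\phi$ for all $k$. Summing Lemma~\ref{lem:descent} yields
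\[
\frac{K}{3200L\sqrt V}\big(3\,\E r(\hat x)^2-\eps^2\big)\le\Delta+\frac{\sigma\eps}{L}.
\]
By the choice of $K$, we get $3\E r(\hat x)^2-\eps^2\le2\eps^2$. Each iteration uses two sample gradients and one oracle call.
\end{proof}

\subsection{Convergence Analysis for the Equality-Constrained Problem}\label{sec:eq}

The most direct constrained version of strong growth compares KKT residuals.

\begin{assumption}[Residual growth]\label{as:res}
There is $\rho\ge1$ such that, whenever $D(x)\ne\emptyset$,
\[
\E r_\xi(x)^2\le\rho\,(r(x)^2+\eps^2).
\]
\end{assumption}

The term $\eps^2$ only weakens the assumption, by allowing approximate interpolation.

For an example, let $X$ be the unit sphere and $f_\xi(x)=\frac12x^\top A_\xi x$. Suppose that the symmetric matrices $A_\xi$ share an unknown orthonormal eigenbasis, and that their eigenvalues $\lambda_{\xi j}$ have distinct means $\lambda_j$. In that basis,
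\[
r_\xi(x)^2=\frac12\sum_{j,l}x_j^2x_l^2(\lambda_{\xi j}-\lambda_{\xi l})^2 .
\]
Thus Assumption~\ref{as:res} holds for every $\eps$ with $\rho=\max_{j\ne l}\E(\lambda_{\xi j}-\lambda_{\xi l})^2/(\lambda_j-\lambda_l)^2$. In contrast, \eqref{eq:common} fails unless $A_\xi$ is deterministic.

\begin{corollary}\label{cor:affine}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:res} hold and that every nonempty $D(x)$ is affine. Then \eqref{eq:affine} is a $\rho$-descent oracle, and Theorem~\ref{thm:outer} applies with $V=\rho$.
\end{corollary}

\begin{proof}
Write $D(x)=s_0+W$ with $W$ a subspace, and let $P$ project onto $W^\perp$. Then $U=-P(\nabla f_\xi+s_0)$ and $\bar u=-P(\nabla f+s_0)$. Hence $\|U\|=r_\xi$, $\|\bar u\|=r$, and $\ip{\nabla f+s}{\bar u}=-r^2$ for all $s\in D(x)$.
\end{proof}

For the quadratic penalty of \cite{YW}, the resulting sample bound does not depend on the penalty parameter.

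\begin{corollary}\label{cor:penalty}
Let $c$ be $C^1$ and $h=\frac\mu2\|c\|^2$. Suppose that Assumption~\ref{as:smooth} and \eqref{eq:common} hold with $\tau\ge1$, that $c(x_0)=0$, and that $f(x_0)-\inf f\le\Delta$. Put $\Delta'=\Delta+(\sigma+\eps)\eps/L$ and take any $\mu\ge4\Delta'/\eps^2$. Then Algorithm~\ref{alg:main} with the oracle \eqref{eq:affine} and $V=\tau$ uses $O(1+\sqrt\tau(L\Delta/\eps^2+\sigma/\eps))$ sample gradients. With $\hat\lambda=\mu c(\hat x)$, its output satisfies
\[
\E\|\nabla f(\hat x)+J(\hat x)^\top\hat\lambda\|^2\le\eps^2,\qquad \E\|c(\hat x)\|^2\le\eps^2 .
\]
\end{corollary}

\begin{proof}
Here $D(x)=\{\mu J(x)^\top c(x)\}$. Taking $\lambda=\mu c(x)$ in \eqref{eq:common} gives Assumption~\ref{as:res} with $\rho=\tau$. Corollary~\ref{cor:affine} gives the cost and the first inequality. For $k\le K$, Lemma~\ref{lem:descent} gives
\[
\frac\mu2\E\|c(x_k)\|^2\le\E\Phi_k-\inf f\le\Delta+\frac{\sigma\eps}{L}+\frac{K\eps^2}{3200L\sqrt\tau}\le2\Delta' .\qedhere
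\]
\end{proof}

No constraint qualification or compactness is used. The subproblem \eqref{eq:step} is, however, more expensive than the Cauchy step of \cite{YW}, and its deterministic cost can depend on $\mu$.

\subsection{Convergence Analysis for Arbitrary Constraints}

We now state \eqref{eq:own} for problem \eqref{eq:problem}.

\begin{assumption}[Strong growth with unbiased multipliers]\label{as:mult}
There is $\rho\ge1$ with the following property. For every $x$ and every $s\in D(x)$, there is a measurable choice $s_\xi\in D(x)$ such that
\[
\E s_\xi=s,\qquad \E\|\nabla f_\xi(x)+s_\xi\|^2\le\rho\big(\|\nabla f(x)+s\|^2+\eps^2\big).
\]
\end{assumption}

The algorithms never use the vectors $s_\xi$. Condition \eqref{eq:common} corresponds to the choice $s_\xi=s$. Choosing $s$ to attain $r(x)$ shows that Assumption~\ref{as:mult} implies Assumption~\ref{as:res}.

For affine $D(x)$ the two assumptions are equivalent. Indeed, with $P$ as in Corollary~\ref{cor:affine}, the choice $s_\xi=s-(I-P)(\nabla f_\xi-\nabla f)$ gives
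\[
\E\|\nabla f_\xi+s_\xi\|^2=\|\nabla f+s\|^2+\E r_\xi^2-r^2\le\rho(\|\nabla f+s\|^2+\eps^2).
\]

In the next two lemmas $x$ is fixed, $D=D(x)\neq\emptyset$, $g=\nabla f(x)$ and $C=g+D$. The first shows that projections onto $C$ can be estimated with small relative error, even when $g$ cannot.

\begin{lemma}\label{lem:proj}
Suppose that Assumption~\ref{as:mult} holds. Let $\hat C=\hat g+D$, where $\hat g$ averages $B$ independent sample gradients at $x$. For every fixed $z$,
\[
\E\|\Pi_{\hat C}(z)-\Pi_C(z)\|^2\le\frac\rho B\big(\|\Pi_C(z)\|^2+\eps^2\big).
\]
\end{lemma}

\begin{proof}
Let $G=\Pi_C(z)$, $y=z-G$ and $s=G-g$. Then $s$ maximizes $\ip{y}{\cdot}$ on $D$. Take $s_\xi$ from Assumption~\ref{as:mult}. The variable $\ip{y}{s-s_\xi}$ is nonnegative and has mean zero, so $s_\xi$ is almost surely a maximizer as well.

Let $\bar G$ be the average of $\nabla f_\xi+s_\xi$ over the batch. Then $\bar G\in\hat C$, and $y$ is normal to $\hat C$ at $\bar G$. Hence $(I-\Pi_{\hat C})(\bar G+y)=y$. Since $I-\Pi_{\hat C}$ is nonexpansive,
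\[
\|G-\Pi_{\hat C}(z)\|=\|(I-\Pi_{\hat C})(z)-y\|\le\|z-\bar G-y\|=\|G-\bar G\| .
\]
Finally, $\bar G$ averages $B$ independent vectors with mean $G$ and second moment at most $\rho(\|G\|^2+\eps^2)$.
\end{proof}

\begin{lemma}\label{lem:multi}
Under Assumption~\ref{as:mult}, Algorithm~\ref{alg:oracle} has expected cost $2B$ and satisfies \eqref{eq:oracle} with $V=3$.
\end{lemma}

\begin{proof}
The expected cost is $B\,\E(\ell+1)=2B$. For the analysis, continue the recursion for all $j\ge0$, independently of $\ell$. Put
\[
G_j=\Pi_C(u_j/t_j),\qquad y_j=u_j-t_jG_j,\qquad d_j=G_j-\Pi_{\hat g_j+D}(u_j/t_j),
\]
and $M_j=(\E\|G_j\|^2+\eps^2)^{1/2}$. Then $y_j$ is normal to $C$ at $G_j$, and $u_{j+1}=y_j+t_jd_j$. Also $\|G_0\|=r$, $y_0=-G_0$ and $M_0=R$. Lemma~\ref{lem:proj}, applied conditionally on $u_j$, gives $\E\|d_j\|^2\le M_j^2/64$.

\emph{Size of the corrections.} Let $y$ be normal to $C$ at $G$, and let $G'=\Pi_C(y)$. Then $\ip{G'}{G'-G}\le\ip{y}{G'-G}\le0$, so $\|G'\|\le\|G\|$. Apply this with $y=y_j/t_{j+1}$ and use nonexpansiveness of $\Pi_C$ to get
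\[
\|G_{j+1}\|\le\|G_j\|+8\|d_j\| .
\]
By Minkowski's inequality $M_{j+1}\le2M_j$, so $M_j\le2^jR$. Since $u_{j+1}-u_j=t_j(d_j-G_j)$,
\[
\big(\E\|u_{j+1}-u_j\|^2\big)^{1/2}\le\tfrac98\,4^{-j}R .
\]
It follows that $\bar u=\sum_j\E(u_{j+1}-u_j)=\lim_j\E u_j$ has norm at most $\frac32R$, and that
\[
\E\|U\|^2\le\sum_{j\ge0}2^{j+1}\,\frac{81}{64}\,16^{-j}R^2=\frac{81}{28}R^2\le3R^2 .
\]

\emph{Descent.} Let $q(y)=\sup_{G\in C}\ip{G}{y}$. Normality gives $q(y_j)=\ip{G_j}{y_j}$, and in particular $q(y_0)=-r^2$. Moreover,
\begin{align*}
q(y_{j+1})&=\ip{G_{j+1}}{y_j}+t_j\Big(\ip{G_{j+1}}{d_j}-\frac18\|G_{j+1}\|^2\Big)\\
&\le q(y_j)+2t_j\|d_j\|^2 .
\end{align*}
Therefore, for every $j$,
\[
\E q(y_j)\le-r^2+\sum_{i\ge0}2\cdot8^{-i}\,\frac{4^iR^2}{64}=-r^2+\frac{R^2}{16}.
\]
Since $\E\|u_j-y_j\|\le4^{-j}R$, we have $\E y_j\to\bar u$. Thus every $G\in C$ satisfies $\ip{G}{\bar u}=\lim_j\E\ip{G}{y_j}\le-r^2+R^2/16$.
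\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $h$ be proper, lower semicontinuous and bounded below, for example the indicator of any nonempty closed set. Suppose that Assumptions~\ref{as:smooth} and~\ref{as:mult} hold. Run Algorithm~\ref{alg:main} with the thinned Algorithm~\ref{alg:oracle} as its oracle and $V=6\lceil64\rho\rceil$. Then $\E r(\hat x)^2\le\eps^2$. The number of iterations and the expected number of sample gradients are both
\[
O\Big(1+\sqrt\rho\,\Big(\frac{L\Delta}{\eps^2}+\frac\sigma\eps\Big)\Big),
\]
with an absolute constant.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:multi}, thinning with $b=2B$ gives a $V$-descent oracle with $V=6B\le390\rho$. Apply Theorem~\ref{thm:outer}.
\end{proof}

\subsection{Inequality Constraints under Residual Growth}\label{sec:res}

In this subsection $h$ is the indicator of $X$, and we use the weaker Assumption~\ref{as:res}. For regular nonlinear programs it already implies Assumption~\ref{as:mult}.

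\begin{proposition}\label{prop:licq}
Let $X$ be defined by finitely many $C^1$ constraints $c_j=0$ or $c_j\le0$. Suppose that at each feasible point the active gradients, after positive rescaling, are the rows of a matrix $J$ with $I\preceq JJ^\top\preceq\kappa^2I$, where $\kappa\ge1$. If Assumptions~\ref{as:smooth} and~\ref{as:res} hold, then Assumption~\ref{as:mult} holds with constant $13\rho^2\kappa^6$. Hence $O(1+\rho\kappa^3(L\Delta/\eps^2+\sigma/\eps))$ sample gradients suffice in expectation.
\end{proposition}

For bound constraints one can take $\kappa=1$, however many there are.

\begin{proof}
Fix $x\in X$, let $A$ index the active inequalities, and put $\varrho=\rho\kappa^2$. Then $D(x)=\{J^\top\lambda:\lambda_A\ge0\}$. Decompose $\nabla f_\xi(x)=p_\xi-J^\top\nu_\xi$ with $Jp_\xi=0$, and let $p,\nu$ be the means. The quantity $\|\nabla f_\xi+J^\top\lambda\|^2$ lies between $\|p_\xi\|^2+\|\lambda-\nu_\xi\|^2$ and $\kappa^2$ times this sum. The same holds for $f$.

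Fix $\lambda$ with $\lambda_A\ge0$. With superscripts $\pm$ denoting positive and negative parts, put
\[
W=\|p\|^2+\|\lambda-\nu\|^2+\eps^2,\qquad Q_\xi=\|p_\xi\|^2+\sum_{j\in A}(\nu_{\xi j}^-)^2 .
\]
Let $S\subseteq A$. The active constraint map is a submersion at $x$. So there are feasible points converging to $x$ whose active inequalities are exactly $A\setminus S$. By linear independence, distances to their normal cones converge to distances to $\{J^\top\lambda':\lambda'_A\ge0,\ \lambda'_S=0\}$. The sample gradients converge in mean square, and hence almost surely along a subsequence. Assumption~\ref{as:res} and Fatou's lemma give
\[
\E Q_\xi+\sum_{j\in S}\E(\nu_{\xi j}^+)^2\le\varrho\Big(W+\sum_{j\in S}(\nu_j^+)^2\Big).
\]
Let $b_j=[\E(\nu_{\xi j}^+)^2-\varrho(\nu_j^+)^2]^+$. Taking $S=\emptyset$ and then $S=\{j:b_j>0\}$ shows that $\E Q_\xi\le\varrho W$ and $\sum_{j\in A}b_j\le\varrho W$.

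For an equality constraint set $\lambda_{\xi j}=\nu_{\xi j}+\lambda_j-\nu_j$. For $j\in A$ put $m_j=\E\nu_{\xi j}^+\ge\nu_j^+$ and set $\lambda_{\xi j}=\nu_{\xi j}^++z_{\xi j}$, where
\[
z_{\xi j}=\begin{cases}\lambda_j-m_j,&\lambda_j\ge m_j,\\ (\lambda_j-m_j)\,\nu_{\xi j}^+/m_j,&\lambda_j<m_j.\end{cases}
\]
Then $\E\lambda_\xi=\lambda$. For $j\in A$ we have $\lambda_{\xi j}\ge0$,
\[
\lambda_{\xi j}-\nu_{\xi j}=\nu_{\xi j}^-+z_{\xi j},\qquad \E z_{\xi j}^2\le\varrho(\lambda_j-m_j)^2+b_j .
\]
Since $m_j=\nu_j+\E\nu_{\xi j}^-$, we also have $\sum_{j\in A}(\lambda_j-m_j)^2\le2W+2\varrho W\le4\varrho W$. Altogether,
\[
\E\big[\|p_\xi\|^2+\|\lambda_\xi-\nu_\xi\|^2\big]\le2\E Q_\xi+W+2(4\varrho^2+\varrho)W\le13\varrho^2W .
\]
Multiply by $\kappa^2$ and use $W\le\|\nabla f+J^\top\lambda\|^2+\eps^2$. This is Assumption~\ref{as:mult} with $s_\xi=J^\top\lambda_\xi$, and Theorem~\ref{thm:main} gives the cost.
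\end{proof}

On convex sets, residual growth improves on $\eps^{-3}$ without any condition number.

\begin{proposition}\label{prop:convex}
Let $X$ be closed and convex. Suppose that Assumptions~\ref{as:smooth} and~\ref{as:res} hold and that the gradient variance is at most $\sigma^2$ throughout $X$. Then there is a $4b$-descent oracle with $b=\lceil32\rho+12\sqrt\rho\,\sigma/\eps\rceil$. The cost in Theorem~\ref{thm:outer} is therefore $O(\rho^{1/4}\sigma^{1/2}L\Delta\,\eps^{-5/2})$ as $\eps\to0$.
\end{proposition}

\begin{proof}
Fix $x\in X$ with normal cone $N$ and tangent cone $T$. Put $v_\xi=-\nabla f_\xi(x)$, $v=\E v_\xi$ and $N_u=N\cap u^\perp$. We first show that
\begin{equation}\label{eq:face}
\E\dist(v_\xi,N_u)^2\le\rho\big(\dist(v,N_u)^2+\eps^2\big)\qquad(u\in T).
\end{equation}
We use the expansion $\Pi_X(x+tz)=x+t\Pi_T(z)+o(t)$ as $t\downarrow0$, valid for $x\in X$ \cite{Zar}. For $s\in N_u$ it gives $x_t:=\Pi_X(x+t(u+s))=x+tu+o(t)$. The vectors $u+s-(x_t-x)/t$ belong to $D(x_t)$ and tend to $s$. Hence $\limsup r(x_t)\le\|v-s\|$.

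Conversely, every $s_t\in D(x_t)$ satisfies $\ip{s_t}{x_t-x}\ge0$, so every cluster point of such vectors lies in $N_u$. Along a sequence on which the sample gradients converge almost surely, we thus have $\liminf r_\xi(x_t)\ge\dist(v_\xi,N_u)$. Assumption~\ref{as:res} and Fatou's lemma prove \eqref{eq:face}.

Let $v_1,v_2,\dots$ be independent copies of $v_\xi$, and put $S_j=v_1+\dots+v_j$ and $u_j=\Pi_T(S_j)$. Before thinning, the oracle returns $U=u_b/(b+1)$. Let $\delta=\dist(v_{b+1},N_{u_b})$. Every $s\in N_{u_b}$ satisfies $\ip{s}{u_{b+1}-u_b}\le0$. Firm nonexpansiveness of $\Pi_T$ therefore gives
\begin{equation}\label{eq:stable}
\|u_{b+1}-u_b\|^2\le\ip{v_{b+1}}{u_{b+1}-u_b}\le\delta\|u_{b+1}-u_b\|\le\delta^2 .
\end{equation}
Since $(S_b-u_b)/b\in N_{u_b}$ and $\|\Pi_T(v)\|=r$, we have $\dist(v,N_{u_b})\le r+2\|v-S_b/b\|$. By \eqref{eq:face} and the choice of $b$,
\[
\frac{\E\delta^2}{b+1}\le\frac{\rho}{b}\Big(2R^2+\frac{8\sigma^2}{b}\Big)\le\frac{R^2}{8}.
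\]

Let $Z=(\E\|u_{b+1}\|^2)^{1/2}/(b+1)$. Jensen's inequality for $\|\Pi_T(\cdot)\|=\dist(\cdot,N)$ gives $Z\ge r$. The identity $\|u_{b+1}\|^2=\ip{S_{b+1}}{u_{b+1}}$, exchangeability and \eqref{eq:stable} give
\[
r^2\le Z^2=\frac{\E\ip{v_{b+1}}{u_{b+1}}}{b+1}\le\ip{v}{\bar u}+\frac{R^2}8 .
\]
As $\bar u\in T$, this proves the first condition in \eqref{eq:oracle}.

Finally let $Y=(\E\|U\|^2)^{1/2}$. By \eqref{eq:stable} and $b\ge32$ we have $Y\le Z+R/16$. Also $\ip{v}{\bar u}\le r\|\bar u\|$, so $Z^2\le RY+R^2/8$. These two inequalities force $Y\le2R$. Thinning completes the proof.
\end{proof}

\section{Lower Bounds}

\subsection{Optimality under Unbiased Multipliers}

Take $h=0$ and $\eps$ at most a small constant times $\sqrt{L\Delta}$. Suppose that Assumption~\ref{as:smooth} holds and that the variance is at most $\sigma_0^2$ everywhere. Arjevani et al.\ \cite[Theorem 3 and Section 5]{ACD} prove that $\Omega(L\Delta\sigma_0\eps^{-3}+\sigma_0^2\eps^{-2})$ samples are then needed to ensure $\E\|\nabla f(\hat x)\|\le\eps$. Their bound covers all randomized algorithms that query each sample at a fixed number of points simultaneously.

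With $\sigma_0=\sqrt\rho\,\eps$, these instances satisfy Assumption~\ref{as:mult}, through its $\eps^2$ term. The leading term $\sqrt\rho L\Delta/\eps^2$ of Theorem~\ref{thm:main} is therefore optimal in that model whenever $\sigma\ge\sqrt\rho\,\eps$. The factor $L\Delta/\eps^2$ is necessary even without noise \cite{CDHS}.

\subsection{Residual Growth Alone Gives No Speedup}

The next result allows the algorithm to know $X$ and to choose both the query point and the component. A query $(x,j)$ returns $f_j(x)$ and $\nabla f_j(x)$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $C\sqrt n\le L\Delta/\eps^2\le e^{n/200}$. Then there are a compact set $X\ni x_0=0$ and a distribution over sums $f=\frac1n\sum_{j=1}^nf_j$ such that:
\begin{enumerate}
\item each $\nabla f_j$ is $L$-Lipschitz, $f(0)-\min_Xf\le\Delta$, and the gradient variance at $0$ is at most $144n\eps^2$;
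\item $r_j(x)\le12\,r(x)$ for every $j$ and every $x\in X$;
\item every randomized algorithm that makes at most $c\sqrt n\,L\Delta/\eps^2$ queries has $\E r(\hat x)^2>2\eps^2$.
\end{enumerate}
\end{theorem}

This matches the cost of the method of \cite{XJY}, which needs no growth condition. Taking $n=\lfloor\sigma^2/(144\eps^2)\rfloor$ gives the lower bound $\Omega(\sigma L\Delta\eps^{-3})$ for all small $\eps$, under Assumptions~\ref{as:smooth} and~\ref{as:res} with $\rho=144$.

\begin{proof}
\emph{Construction.} By Hoeffding's inequality, at most a fraction $e^{-n/32}$ of $\{\pm n^{-1/2}\}^n$ has inner product above $1/4$ with any given member. Greedy selection therefore gives a subset $\mathcal C$ of size $M\ge e^{n/32}$ whose distinct elements have inner product at most $1/4$. Their mutual distances exceed $1$.

Let $1\le T\le e^{n/200}$ be an integer. Write $x=((p_t,z_t))_{t=1}^T$ with $p_t\in\R$ and $z_t\in\R^n$. Let $X_0$ consist of all points
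\[
\big((1,c_1),\dots,(1,c_{t-1}),\ \theta(1,c_t),\ 0,\dots,0\big),\qquad 1\le t\le T,\quad c_i\in\mathcal C,\quad \theta\in[0,1].
\]
This is a finite tree of segments, rooted at $0$.

Fix a smooth radial function $\psi$ with $\psi(0)=1$ that vanishes for $\|z\|\ge1/2$. Fix a smooth $\chi:\R\to\R$ that equals the identity on $[-1,1]$. Choose them so that they and their first two derivatives are bounded by absolute constants. Draw $b_1,\dots,b_T$ independently and uniformly from $\mathcal C$, and set
\[
F_j(x)=\sum_{t=1}^Tp_t-2\sum_{t=1}^T n\,b_{tj}\,\psi(z_{t-1}-b_{t-1})\,\chi(z_{tj}),\qquad F=\frac1n\sum_jF_j .
\]
The factor $\psi$ is replaced by $1$ when $t=1$. We call the $t$th summand of the second sum \emph{link $t$}. Each link involves at most two consecutive blocks, and $|nb_{tj}|=\sqrt n$. Splitting the links by parity shows that $\|\nabla^2F_j\|\le C_0\sqrt n$ for an absolute $C_0\ge1$. Only link $1$ is present near $0$, so the variance there is at most $4n$.

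\emph{Residuals.} On an edge with labels $c_1,\dots,c_t$,
\[
\frac{dF_j}{d\theta}=1-2\gamma\,n\,b_{tj}c_{tj}\in[-1,3],\qquad \frac{dF}{d\theta}=1-2\gamma\ip{b_t}{c_t}.
\]
Here $\gamma=1$ if $t=1$ or $c_{t-1}=b_{t-1}$, and $\gamma=0$ otherwise. Call the edge \emph{good} if $\gamma=1$ and $c_t=b_t$. On a good edge all these derivatives equal $-1$. On every other edge $dF/d\theta\ge1/2$. In particular $F(0)-\min_{X_0}F\le T$.

The Fr\'echet normal cone at $x\in X_0$ is the polar of the convex cone $\mathcal K(x)$ generated by the edge directions leaving $x$. So
\[
r(x)=\max\{-\ip{\nabla F(x)}{u}:\ u\in\mathcal K(x),\ \|u\|\le1\},
\]
and likewise for $r_j$. At a leaf whose last edge is good, $r=r_j=0$. From every other point one can move forward along a good edge or backward along an edge that is not good. Edges have length $\sqrt2$, so $r\ge8^{-1/2}$ at all such points.

Inside an edge, $r_j\le3/\sqrt2$. At a vertex, a vector $u\in\mathcal K(x)$ has some weight $\lambda_0\ge0$ on the backward edge and total weight $\lambda_1\ge0$ on the forward edges. Its $p$-coordinates show that $\|u\|^2\ge\lambda_0^2+\lambda_1^2$. Hence
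\[
-\ip{\nabla F_j}{u}\le3(\lambda_0+\lambda_1)\le3\sqrt2\,\|u\| .
\]
Thus $r_j\le12r$ throughout $X_0$, and $r\ge8^{-1/2}$ unless $z_T=b_T$.

\emph{Number of queries.} Count the output as one more query. Say that a query \emph{hits level $t$} if $\|z_t-b_t\|\le1/2$. A given query can do so for at most one value of $b_t$. Let $H_t$ be the index of the first query that hits level $t$, with $H_t=\infty$ if there is none, and let $H_0=0$. Put $m=\lfloor n/32\rfloor$ and $Q=mT$. We claim that
\begin{equation}\label{eq:hit}
\Pr\big(H_t\le\min\{H_{t-1}+m,Q\}\big)\le(Q+2^{m+1})/M .
\end{equation}

Fix the random bits of the algorithm and all $b_i$ with $i\ne t$. Consider the modified run in which link $t+1$, if it exists, is deleted. That link vanishes near any query that does not hit level $t$. So the two runs make the same queries up to and including query $H_t$.

Let $H'$ be the first hit of level $t-1$ in the modified run, with $H'=0$ for $t=1$. Before query $H'$, link $t$ contributes nothing to the answers. Hence $H'$ and the queries up to it do not depend on $b_t$. From then on, the answer to $(x,j)$ depends on $b_t$ only through the sign of $b_{tj}$. As $b_t$ varies, the queries with index at most $\min\{H'+m,Q\}$ therefore range over at most $Q+2^{m+1}$ points. On the event in \eqref{eq:hit}, either $H'=H_{t-1}$ or $H'>H_t$. In both cases one of these points hits level $t$. This proves \eqref{eq:hit}.

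For large $n$ and $T\le e^{n/200}$ we have $T(Q+2^{m+1})/M\le1/2$. With probability at least $1/2$, none of the events in \eqref{eq:hit} occurs. Induction then gives $H_t>tm$ for $1\le t\le T$, so $H_T>Q$. An algorithm making fewer than $Q$ queries thus has $r(\hat x)\ge8^{-1/2}$ with probability at least $1/2$. This includes infeasible outputs, for which $r=\infty$.

\emph{Scaling.} Put $C=36C_0$ and
\[
\omega=\frac{6C_0\sqrt n\,\eps}{L},\qquad T=\Big\lfloor\frac{L\Delta}{C\sqrt n\,\eps^2}\Big\rfloor,\qquad X=\omega X_0,\qquad f_j(x)=6\eps\omega F_j(x/\omega).
\]
The hypothesis gives $1\le T\le e^{n/200}$. The smoothness constant is at most $L$, the gap is at most $6\eps\omega T\le\Delta$, and the variance at $0$ is at most $144n\eps^2$. All residuals are multiplied by $6\eps$. Fewer than $Q=\Omega(\sqrt nL\Delta/\eps^2)$ queries therefore leave $\E r(\hat x)^2\ge\frac12\cdot\frac{36}{8}\eps^2>2\eps^2$.
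\end{proof}

\section{Conclusion}

Under strong growth with unbiased sample multipliers, constraints do not change the leading term of the stochastic gradient complexity. This holds on every closed set, although the variance need not vanish at any solution. If only KKT residuals are compared, the answer depends on the geometry: the exponent is $2$ for regular nonlinear programs and at least $3$ for general closed sets.

Three questions remain open. On convex sets under residual growth and bounded variance, we locate the exponent only between $2$ and $5/2$. We do not know whether the lower-order term $\sqrt\rho\,\sigma/\eps$ is necessary for large $\sigma$. Finally, our step size uses $L$ and $\rho$, so we have not provided the tuning-free method sought in \cite{YW}.

\end{document}
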